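# Censored Semi-Bandits with Enough Resource: The Exact Cost of Finding a Loss-Free Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In censored semi-bandits, a learner divides a resource among $K$ arms, and an arm can suffer a loss only if its share is below an unknown threshold. We ask how many losses are unavoidable when the resource can meet all the thresholds with a fraction $\rho$ to spare. For stochastic losses with arbitrary unknown means, we prove that the minimax total over an unlimited horizon is
$$(1+o(1))\,K\left(\log_2\log\frac1\rho+\frac{\log(1/\rho)}{\log K}\right)$$
as $K$ and $1/\rho$ grow at any relative speed. This is a vanishing fraction of the $K\log(1/\rho)$ guaranteed by cutting planes. We also determine the exact asymptotics for finite horizons, including instances with nothing to spare. Against an adaptive adversary the answer is $(1+o(1))K\log(1/\rho)/\log\log\min\{K,1/\rho\}$. The cutting-plane rate becomes optimal when the adversary also sees the current allocation.

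## 1 Introduction

A police force may have enough officers to deter crime everywhere and still not know how to deploy them. In the censored semi-bandit (CSB) model of Verma et al. (2019), each location (arm) has an unknown threshold. A planned crime takes place, and is observed, only when the allocation falls short of that threshold. Their work concentrates on a scarce resource, where the learner must decide which arms to leave exposed.

We study the opposite case. If the thresholds are identical, an equal split is loss-free from the first round. If they differ, the learner has to search for the right split, and it pays for the search in crimes. *How many losses does it take to find a loss-free allocation?*

Suppose that a fraction $\rho$ of the resource is spare. Locating a loss-free allocation takes about $K\log(1/\rho)$ nats of information. Bisection and cutting planes gain a constant amount per loss, which suggests that the answer is $K\log(1/\rho)$. We show that it is smaller, by a factor that depends on what the perpetrators can see.

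| Perpetrators | Minimax total number of losses |
|---|---|
| are i.i.d. over time | $(1+o(1))\,K\big(\log_2\log(1/\rho)+\log(1/\rho)/\log K\big)$ |
| see past allocations | $(1+o(1))\,K\log(1/\rho)/\log\log\min\{K,1/\rho\}$ |
| also see the current allocation | $\Theta(K\log(1/\rho))$ |

For very small $\rho$, one loss is therefore worth $\log K$, $\log\log K$ and $\Theta(1)$ nats in the three models. The first two rows are our main results. The algorithms behind them deliberately leave a few arms with nothing, and use the freed resource to approach the other thresholds from above. They need neither $\rho$, nor the horizon, nor a lower bound on the means.

**Related Work:** The algorithm CSB-DT of Verma et al. (2019) runs a binary search for each threshold. With a unit budget and means bounded away from $0$ and $1$, the threshold term of its regret bound is at least of order $K^2\log(K/\rho)\log T$. Verma et al. (2021) use linear search to dispense with knowledge of the horizon and of the smallest mean. The lower bound in these papers comes from multiple-play bandits and measures the cost of learning the means. In related reward models, Lattimore et al. (2014) study capped linear responses, Montanari et al. (2026) random thresholds, and Ledford and Regli (2026) integer thresholds. Bachoc et al. (2025) show that unknown step responses can force linear regret.

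Haghtalab et al. (2022) learn security games by cutting planes, with a nearly linear number of queries. Our baseline, Proposition 1, is an elementary instance of that method. Searching from above so that each failure squares the precision is due to Kleinberg and Leighton (2003), who proved a $\Theta(\log\log T)$ bound for pricing to a buyer with a fixed value. Our $\log\log$ term is the analogue of theirs. Here, however, overshooting has no price of its own. It is possible only while another arm is exposed, and this produces the $\log K$ term. Correcting a noisy search by a backtracking walk is due to Feige et al. (1994).

## 2 Problem Setting

There are $K$ arms and one unit of resource per round. The unknown thresholds $\theta_i>0$ satisfy
$$\sum_{i=1}^K\theta_i\le 1-\rho .$$
A general budget $Q$ reduces to this by scaling, and $\rho=K\gamma/Q$ in the notation of Verma et al. (2019). As in Verma et al. (2021), thresholds are bounded only by the budget. Round $t$ proceeds as follows.

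1. The learner chooses $a_t\in\mathbb R_+^K$ with $\sum_i a_{t,i}\le1$.
2. The environment chooses $X_t\in\{0,1\}^K$.
3. The learner observes and suffers $Y_{t,i}=X_{t,i}\mathbf 1\{a_{t,i}<\theta_i\}$ for each $i$.

Arm $i$ is *exposed* if $a_{t,i}<\theta_i$. A policy specifies the law of $a_t$ given the earlier allocations and feedback. The optimal allocation is loss-free, so the regret is $\mathcal R_T=\sum_{t\le T}\sum_iY_{t,i}$. We allow $T=\infty$.

We consider three kinds of environment.

- **Stochastic.** The vectors $X_t$ are i.i.d., with unknown means $\mu_i\in[0,1]$. Their coordinates may be dependent.
- **Adaptive.** $X_t$ may depend on $\theta$, the policy and all earlier rounds, but not on the draw of $a_t$.
- **Reactive.** $X_t$ may also depend on $a_t$.

Let $V_S(K,\rho,T)$ be the minimax expected regret in the stochastic case. Let $V_A(K,\rho)$ and $V_R(K,\rho)$ be the adaptive and reactive values for $T=\infty$. We write $\log$ for the natural logarithm, $\lg$ for the binary one, and
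$$\Lambda=\log(1/\rho),\qquad \omega=\min\{K,1/\rho\},\qquad \omega_T=\min\{K,1/\rho,T\}.$$
All $o(1)$ terms tend to zero as $\omega_T\to\infty$, uniformly in $K,\rho,T$.

Our policies maintain $\ell_i$, the largest allocation at which arm $i$ has suffered a loss (initially $0$), and $s=1-\sum_i\ell_i$. At all times,
$$\ell_i<\theta_i,\qquad \sum_i(\theta_i-\ell_i)\le s-\rho. \tag{1}$$

**Proposition 1.** *The equal-sharing policy $a_i=\ell_i+s/K$ suffers at most $K\Lambda$ losses in every environment.*

Indeed, a round with $k$ losses multiplies $s$ by $1-k/K\le e^{-k/K}$, and $s$ stays above $\rho$. The remaining proofs are in the supplementary material.

## 3 Stochastic Losses

**Lower bound:** There are two obstacles, and their costs add. Early on, a loss can essentially only double the number of known digits of one threshold. Later, every round contains a loss until the search is over, so a loss conveys little more than the name of its arm.

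**Theorem 1.** *Even if every $\mu_i$ is known to equal $1$, every policy has an instance on which*
$$\mathbb E[\mathcal R_T]\ge(1-o(1))\left(K\lg\log\omega_T+\min\Big\{T,\frac{K\Lambda}{\log K}\Big\}\right).$$

### 3.1 Algorithm: CSB-SR

The algorithm CSB-SR (sufficient resource) has an integer parameter $B\ge9$. Put
$$m(n)=B^4n,\qquad M=K/(\lg K)^3,\qquad U=6K/(\lg K)^2 .$$
Assume that $K\ge32$ is large enough for $m(2)\le M$. Starting from $\delta_0=1/(2m(2))$, define for each *level* $j\ge0$
$$n_j=\text{the largest power of two }n\text{ with }m(n)\le\min\Big\{\frac1{2\delta_j},M\Big\},\qquad m_j=m(n_j),\qquad \delta_{j+1}=\frac{\delta_j}{n_j}.$$
Thus $n_j\ge2$. An arm at level $j$ works on the hypothesis that $\theta_i\le(1+\delta_j)\ell_i$. Each arm passes through two phases at its own pace.

**Scale Estimation Phase:** A round belongs to *epoch* $h\ge1$ if $2^{-h}<s\le2^{1-h}$ at its start. An arm is *new* until its first loss. If that loss occurs in epoch $h$, the arm is then *young* until its second loss or until the epoch exceeds $h+\lg h$, whichever comes first. It then becomes *mature*, at level $0$.

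**Refinement Phase:** A mature arm *rests* until it suffers a loss. That loss starts a *cycle*, consisting of one calibration and then $B$ sweeps. Afterwards the arm rests again.

- *Calibration.* The arm receives nothing until its next loss. If this takes $\tau$ rounds, it sets $W=B^2\tau$.
- *Sweep.* Let $j$ be the level and $\ell^\circ$ the value of $\ell_i$ when the sweep starts. Put $b_k=\ell^\circ(1+k\delta_j/n_j)$ for $0\le k\le n_j$. The sweep advances only in rounds in which the arm belongs to a team, as defined below. The arm requests $b_{n_j},b_{n_j-1},\dots,b_1$, each for $W$ team rounds. The sweep ends at the arm's first loss in a team round, or when the list is exhausted.
- *Level update.* If the sweep ends with a loss while $b_{n_j}$ is requested, the level becomes $\max\{j-1,0\}$. Otherwise it becomes $j+1$.

> **CSB-SR: allocation in one round**
>
> 1. Give $\ell_i+s/(6K)$ to each new or resting arm, and $0$ to each calibrating arm.
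> 2. Give $\ell_i+s/(6\nu)$ to each young arm, where $\nu$ is the number of young arms.
> 3. Classify the sweeping arms by the pair $(m_j,\lfloor\lg(z_i/s)\rfloor)$, where $j$ is the level of arm $i$ and $z_i=\min\{\ell_i,Ks\}$. Divide each class into *teams* of exactly $m_j$ arms, with fewer than $m_j$ *left over*.
> 4. In each team, choose a uniformly random *donor* and give it $0$. Give each other member the smaller of its request and $\ell_i+s$.
> 5. Give $\ell_i+s/(6U)$ to each leftover arm.

The first lemma shows that each team finances itself and that incomplete teams cost little.

**Lemma 1.** *Every allocation is feasible, and leftover arms suffer at most $6U\Lambda$ losses in total. A team member other than the donor is exposed if and only if its request is below its threshold, in which case it receives its request.*

The first phase costs at most two losses per arm, yet it finds the scale of most thresholds. Let $\ell_i^*$ be the value of $\ell_i$ when arm $i$ matures, and let $H=1+\lg(1/\rho)$.

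**Lemma 2.** *On every sample path, $\sum_{i\text{ mature}}\log(\theta_i/\ell_i^*)\le K\log(25+24\lg H)$.*

For a sweep of arm $i$, let $k^*$ be the largest $k$ with $b_k<\theta_i$. A completed sweep is *correct* in either of two cases:

- it ends with a loss while the arm requests $b_{k^*}$ and is not the donor;
- $k^*=0$ and the list is exhausted without a loss.

Every other completed sweep is *faulty*.

**Lemma 3.** *Given the past at the start of a cycle, the expected number of faulty sweeps in that cycle is at most $4$.*

#### 3.1.1 Regret Upper Bound

Let $J_i$ be the number of levels $j$ with $\delta_j\theta_i>\rho/(6K)$. Each such level costs little more than one loss.

**Lemma 4.** *For every $T\le\infty$,*
$$\mathbb E[\mathcal R_T]\le 2K+\frac{36K\Lambda}{(\lg K)^2}+\frac{B+2}{B-8}\left(\sum_iJ_i+BK+\frac{2K}{\delta_0}\log(25+24\lg H)\right).$$

**Theorem 2.** *Fix $B\ge9$. As $\omega\to\infty$, uniformly over stochastic environments and horizons, CSB-SR satisfies*
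$$\mathbb E[\mathcal R_T]\le\left(\frac{B+2}{B-8}+o(1)\right)K\left(\lg\Lambda+\frac{\Lambda}{\log K}\right).$$

For a short horizon it can be cheaper to abandon a few arms permanently. The better of the two options matches Theorem 1.

**Corollary 1.** *As $\omega_T\to\infty$,*
$$V_S(K,\rho,T)=(1+o(1))\left(K\lg\log\omega_T+\min\Big\{T,\frac{K\Lambda}{\log K}\Big\}\right).$$
*For $T=\infty$ this equals $(1+o(1))K(\lg\Lambda+\Lambda/\log K)$. For finite $T$ the formula also holds at $\rho=0$.*

Verma et al. (2019) call instances without residual resource hopeless. When all thresholds can be met, Corollary 1 gives the worst-case price of allowing such instances. It is $K\lg\log\min\{K,T\}$ losses, plus one loss per round.

## 4 Adversarial Losses

CSB-SR draws conclusions from rounds without a loss. An adversary can defeat this by staying quiet until a sweep has finished.

**Lower bound:** The next theorem limits what a loss can reveal when its timing is adversarial.

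**Theorem 3.** *As $\omega\to\infty$,*
$$V_A(K,\rho)\ge(1-o(1))\frac{K\Lambda}{\log\log\omega},\qquad V_R(K,\rho)\ge(1-o(1))\frac{K\Lambda}{4\log2}.$$

### 4.1 Algorithm: CSB-SRA

The adversarial version CSB-SRA makes three changes to CSB-SR.

1. It defines the levels using $m(n)=2B^{n+1}$.
2. It omits calibration.
3. In each team round, a sweeping arm requests $b_k$ for a fresh random $k\in\{0,\dots,n_j\}$, drawn with probability proportional to $B^k$. A sweep ends only at a loss in a team round.

Whenever the adversary chooses to strike, a successful strike most likely occurs at the highest grid point below the threshold. For this to work, being the donor must be rarer than the rarest request. The team size is therefore exponential in the grid size, which turns $\log K$ into $\log\log K$.

#### 4.1.1 Regret Upper Bound

**Theorem 4.** *Fix $B\ge9$. As $\omega\to\infty$, uniformly over adaptive environments and horizons, CSB-SRA satisfies*
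$$\mathbb E[\mathcal R_T]\le\left(\frac{B+2}{B-8}+o(1)\right)\frac{K\Lambda}{\log\log\omega}.$$

Since $B$ is arbitrary, Theorems 3 and 4 and Proposition 1 give the remaining rows of the table.

**Corollary 2.** *As $\omega\to\infty$, $V_A(K,\rho)=(1+o(1))K\Lambda/\log\log\omega$ and $V_R(K,\rho)=\Theta(K\Lambda)$.*

An adaptive adversary can predict a deterministic policy exactly, so randomization is necessary for the $\log\log\omega$ saving.

## 5 Conclusion and Future Extensions

We determined, including the leading constant, how many losses are needed to find a loss-free allocation in stochastic and adaptive environments. The results are asymptotic, and we have not optimized the lower-order terms, which are large. The adaptive lower bound uses an unlimited horizon and an adversary who watches past allocations. Finite horizons in that model, and oblivious adversaries, remain open.

---

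# Supplementary Material

## A Proofs related to Section 3

### A.1 Proof of Theorem 1

We take $X_{t,i}\equiv1$ and random thresholds, so it suffices to treat deterministic policies. Let $n=K-1$ and rescale the budget to $Q=(3n/2+1)/(1-\rho)$. For large $\omega$ we have $Q\le2n$.

Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $(1,2]$, conditioned on their sum being at most $3n/2$. This event has probability $1/2$. Set $\theta_K=1+3n/2-\sum_{i\le n}\theta_i$. The thresholds sum to $(1-\rho)Q$, and $\mathbb E\theta_K\le1+\sqrt n$.

Fix $\eta\in(0,1/3)$ and put $T_0=\lfloor\omega_T^\eta\rfloor$. Let $u_t$ be the number of losses in round $t$. Write $L_0=\sum_{t\le T_0}u_t$ and $L_1=\mathcal R_T-L_0$.

We use a reference law $\mathbb P'$ under which $\theta_1,\dots,\theta_n$ are unconditioned and the feedback of arm $K$ consists of independent fair coins. The joint law of $\theta_1,\dots,\theta_n$ and the first $T_0$ feedback vectors has density at most $2^{T_0+1}$ with respect to $\mathbb P'$. By Jensen's inequality, every positive function $Z$ of these variables satisfies
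$$\mathbb E'Z\le1\quad\Longrightarrow\quad\mathbb E\log Z\le T_0+1. \tag{2}$$

Under $\mathbb P'$, given the feedback through round $t$, the thresholds $\theta_1,\dots,\theta_n$ are independent and uniform on intervals. Let $w_{t,i}\le1$ be the length of the $i$th interval, and let $g_{t,i}$ be the distance from $\theta_i$ to its upper end. In Steps 1–3, sums and products over $i$ range over $i\le n$.

**Step 1: wide intervals force losses.** The budget constraint gives
$$\sum_i(a_{t,i}-\theta_i)_+\le\rho Q+\theta_K+2u_t.$$
We have $g_{t,i}\le a_{t,i}-\theta_i$ if arm $i$ has no loss in round $t$, and $g_{t,i}\le1$ always. Hence $\sum_ig_{t,i}\le\rho Q+\theta_K+3u_t$.

For $0<w\le1$ we have $(1-e^{-w})/w\le1-w/2+w^2/6\le e^{-w/3}$. Therefore $\mathbb E'\exp\sum_i(w_{t,i}/3-g_{t,i})\le1$. Applying (2) and summing over $t$,
$$\mathbb E\sum_{t=1}^{T_0}\sum_iw_{t,i}\le9\,\mathbb EL_0+3T_0(\rho Q+\sqrt n+T_0+2)\le9\,\mathbb EL_0+O(K). \tag{3}$$

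**Step 2: a loss at most doubles the known digits, on average.** Choose a constant $A\ge9/\eta$ with $\log A\ge1/(1-2^{-\eta})$, and put $x_{t,i}=\log(A/w_{t,i})$. Write $x=x_{t-1,i}$, and let $p$ be the conditional $\mathbb P'$-probability of a loss at arm $i$ in round $t$. A loss multiplies the length by $p$, and its absence multiplies it by $1-p$.

Using $(1-p)\log\frac1{1-p}\le p$ and $p\log\frac1p\le px+e^{-x}$, we get
$$\begin{aligned}
\mathbb E'\Big[\frac{x_{t,i}}{x}\,2^{-(1+\eta)Y_{t,i}}\,\Big|\,\text{past feedback}\Big]
&=(1-p)\Big(1+\frac1x\log\frac1{1-p}\Big)+2^{-1-\eta}p\Big(1+\frac1x\log\frac1p\Big)\\
&\le1-p+p/x+2^{-\eta}p+e^{-x}\\
&\le\exp(w_{t-1,i}/A).
\end{aligned}$$
By conditional independence,
$$Z_t=\prod_i\frac{x_{t,i}}{\log A}\;2^{-(1+\eta)\sum_{r\le t}Y_{r,i}}\exp\Big(-\frac1A\sum_{r=0}^{t-1}w_{r,i}\Big)$$
is a $\mathbb P'$-supermartingale with $Z_0=1$. Applying (2) to $Z_{T_0}$ and then using (3),
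$$\mathbb E\sum_i\lg\frac{x_{T_0,i}}{\log A}\le(1+3\eta)\,\mathbb EL_0+O(K). \tag{4}$$

**Step 3: the early cost.** We claim that
$$\mathbb EL_0\ge\frac{1-o(1)}{1+3\eta}\,K\lg\log\omega_T. \tag{5}$$
This is clear if $\mathbb EL_0>K\sqrt{T_0}$. Otherwise, since lengths never increase, (3) gives $\mathbb E\sum_iw_{T_0,i}=O(K/\sqrt{T_0})$. So the expected number of arms with $w_{T_0,i}>T_0^{-1/4}$ is $o(K)$. Every other arm has $x_{T_0,i}\ge\frac14\log T_0$. All terms on the left of (4) are nonnegative, so (5) follows.

**Step 4: the late cost.** Suppose that some round is loss-free. The feedback before the first such round is a finite sequence of nonempty subsets of arms. This sequence determines the allocation $a$ of that round.

The numbers $a_i-\theta_i$ are nonnegative and sum to at most $\rho Q$. Thus $(\theta_1,\dots,\theta_n)$ lies in a simplex of volume $(\rho Q)^n/n!\le(6\rho)^n$. Each sequence therefore has probability at most $2(6\rho)^n$.

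Give a sequence the weight $T_0^{-k_0}(3K)^{-k_1}$, where $k_0$ counts its losses in the first $T_0$ rounds and $k_1$ counts the later ones. The total weight of the choices for one early round is at most $(1+1/T_0)^K\le e^{K/T_0}$. For one late round it is $(1+1/(3K))^K-1<1/2$. So all finite sequences together weigh at most $(T_0+2)e^K$, and
$$\mathbb E\big[\mathbf 1\{\text{some round }t\le T\text{ is loss-free}\}\,T_0^{-L_0}(3K)^{-L_1}\big]\le2(T_0+2)e^K(6\rho)^n .$$

By Markov's inequality, with probability at least $1-e^{-K}$, either every round has a loss or
$$L_0\log T_0+L_1\log(3K)\ge n\Lambda-O(K).$$
In the first case $L_1\ge T-T_0$. Since $\log T_0\le\eta\log K$, the two cases give
$$\eta\,\mathbb EL_0+\mathbb EL_1\ge(1-o(1))\min\{T,K\Lambda/\log K\}.$$
Add $1-\eta$ times (5), and let $\eta\downarrow0$. ∎

### A.2 Proof of Lemma 1

A mature arm had a loss while it was new, and $s$ never increases. Hence $z_i/s\in[1/(6K),K]$, and $\lfloor\lg(z_i/s)\rfloor$ takes at most $\lg(6K^2)+2\le3\lg K$ values. Since $m(2n)\ge2m(n)$, the distinct team sizes sum to at most $2M$. So at most $6M\lg K=U$ arms are left over.

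Consider a team of size $m$. Each member has $\delta_j\le1/(2m)$, and $2m\le K$. A member other than the donor therefore receives at most
$$\ell_i+\min\{\delta_j\ell_i,s\}\le\ell_i+\frac{z_i}{2m}.$$
The values $z_i$ in a team differ by a factor of at most $2$. The excesses over $\ell_i$ thus sum to at most the donor's $z_i$, which is at most the donor's $\ell_i$. So a team uses at most the sum of its members' $\ell_i$.

Lines 1, 2 and 5 each use at most $s/6$ beyond the corresponding $\ell_i$. This proves feasibility.

A round with $k$ leftover losses multiplies $s$ by at most $e^{-k/(6U)}$. As $s>\rho$, there are at most $6U\Lambda$ such losses. The last assertion holds because $\ell_i+s\ge\theta_i$ by (1). ∎

### A.3 Proof of Lemma 2

All epochs are at most $H$. Put $r_i=(\theta_i-\ell_i^*)/\ell_i^*$ for arms that mature, and $r_i=0$ for the others.

Let $\nu_h$ be the largest number of young arms in a round of epoch $h$, or $0$ if there is no such round. An arm is young in at most $1+\lg H$ epochs, so $\sum_h\nu_h\le K(1+\lg H)$.

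Consider the arms that mature through a second loss in epoch $h$. Each has $\ell_i^*\ge2^{-h}/(6\nu_h)$. By (1) at the start of that epoch, their differences $\theta_i-\ell_i^*$ sum to at most $2^{1-h}$. Their $r_i$ therefore sum to at most $12\nu_h$.

Now consider the arms whose first loss is in epoch $h$ and which mature without a second loss. They all mature at the same moment, when $s<2^{1-h}/h$. Each has $\ell_i^*\ge2^{-h}/(6K)$. By (1), their $r_i$ sum to at most $12K/h$.

Summing over $h$ gives $\sum_ir_i\le24K(1+\lg H)$. The claim follows from the concavity of $\log(1+r)$. ∎

### A.4 Proof of Lemma 3

The arm has suffered a loss, so $\mu_i>0$, and $\tau$ is geometric with mean $1/\mu_i$. A union bound gives $\mathbb P(\mu_i\tau<1/B)\le1/B$. Markov's inequality gives $\mathbb P(\mu_i\tau>B)\le1/B$. Outside these two events, $B\le\mu_iW\le B^3$.

Condition on such a $W$ and on the past at the start of a sweep. By Lemma 1, the sweep can be faulty in only two ways.

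- The arm suffers a loss as the donor. There are at most $n_jW$ team rounds, so this has probability at most $n_jW\mu_i/m_j\le1/B$.
- We have $k^*\ge1$, and $X_{t,i}=0$ in all $W$ team rounds that request $b_{k^*}$. This has probability at most $e^{-\mu_iW}\le1/B$.

Both bounds use that team membership and requests are determined before $X_t$ and the donors are drawn. The expected number of faulty sweeps is thus at most $B\cdot\frac2B+B\cdot\frac2B=4$. ∎

### A.5 Proof of Lemma 4

By monotone convergence we may assume $T<\infty$. Fix an arm $i$. After a correct sweep at level $j$ we have $\ell_i\ge b_{k^*}$, and one of the following holds.

- **(a)** $\theta_i\le(1+\delta_j)\ell^\circ$. Then $k^*<n_j$, the level rises, and $\theta_i\le b_{k^*+1}\le(1+\delta_{j+1})\ell_i$.
- **(b)** $\theta_i>(1+\delta_j)\ell^\circ$ and $j\ge1$. Then the level falls.
- **(c)** $\theta_i>(1+\delta_0)\ell^\circ$ and $j=0$. Then the level stays at $0$, and $\ell_i\ge(1+\delta_0)\ell^\circ$.

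Case (c) occurs at most $\Gamma_i=(2/\delta_0)\log(\theta_i/\ell_i^*)$ times. Set $\Gamma_i=0$ if the arm does not mature.

Let $d$ be the largest $k\ge1$ with $\theta_i\le(1+\delta_k)\ell_i$, or $0$ if there is none. This number is finite and never decreases. With $j$ the current level, define
$$\Psi=2\min\{j,d\}-j .$$
Then $\Psi=0$ at maturity, $\Psi\le d$, and $\Psi$ is nondecreasing in $d$. A completed sweep affects it as follows.

- In case (a), $j\le d$ before the sweep and $j+1\le d$ after it, so $\Psi$ rises by $1$.
- In case (b), $j>d$ before the sweep, so $\Psi$ rises by at least $1$.
- In case (c), $\Psi$ stays at $0$.
- A faulty sweep lowers $\Psi$ by at most $1$.

Let $N_i$ be the number of cycles started by round $T$, and let $F_i$ be the number of faulty sweeps. Suppose $N_i\ge1$. Just before the loss that starts the last cycle, the arm has completed $B(N_i-1)$ sweeps. It is resting and exposed, so $\theta_i-\ell_i>s/(6K)>\rho/(6K)$. If $d\ge1$, this gives $\delta_d\theta_i>\rho/(6K)$. Hence $\Psi\le d\le J_i$ at that moment, and
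$$B(N_i-1)\le J_i+\Gamma_i+2F_i .$$
This also holds when $N_i=0$.

Lemma 3 gives $\mathbb EF_i\le4\,\mathbb EN_i$. As $N_i\le T$, we may rearrange to get
$$\mathbb EN_i\le\frac{B+J_i+\mathbb E\Gamma_i}{B-8}.$$
Apart from leftover losses, the arm suffers at most two losses before maturity and $B+2$ per cycle. Summing over $i$ and applying Lemmas 1 and 2 completes the proof. ∎

### A.6 Proof of Theorem 2

Put $\bar y_i=\lg((2+K\theta_i)/\rho)\ge1$. By concavity,
$$\frac1K\sum_i\bar y_i\le\lg(3/\rho). \tag{6}$$
Write $\delta_j=2^{-y_j}/(2B^4)$ and $\kappa=\lfloor\lg(M/B^4)\rfloor=(1-o(1))\lg K$. Then $y_0=1$ and $y_{j+1}=y_j+\min\{y_j,\kappa\}$.

Every level counted by $J_i$ has $y_j<\bar y_i$. The terms $y_j\le\kappa$ are consecutive powers of two, and the $k$th term above $\kappa$ exceeds $k\kappa$. Hence $J_i\le1+\lg\bar y_i+\bar y_i/\kappa$. By (6) and concavity,
$$\sum_iJ_i\le(1+o(1))K\big(\lg\Lambda+\Lambda/\log K\big).$$
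For fixed $B$, the other terms in Lemma 4 are $O(K\log\log\Lambda+K\Lambda/\log^2K)$, which is of lower order. ∎

### A.7 Proof of Corollary 1

Theorem 1 gives the lower bound. It extends to $\rho=0$ because the class of instances grows as $\rho$ decreases.

For the upper bound put $D=K\Lambda/\log K$. If $1/\rho>K$, then $\lg\Lambda-\lg\log K=\lg(D/K)$, which is $o(\lg\log K+D/K)$. Hence in all cases
$$K\lg\Lambda+D=(1+o(1))(K\lg\log\omega+D).$$
Since $B$ is arbitrary, Theorem 2 gives
$$V_S\le(1+o(1))(K\lg\log\omega+D). \tag{7}$$

For finite $T$ there is a second policy, valid also at $\rho=0$. Run equal sharing until $s\le1/2$, which costs at most $2K$ losses. Then permanently give nothing to the $q=\lceil K/T\rceil$ arms with the largest $\ell_i$. This costs at most $qT\le K+T$ losses.

The thresholds of these arms sum to at least $q/(2K)\ge1/(2\min\{K,T\})$, so the other arms now have that much to spare. Running CSB-SR afresh on them gives
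$$V_S\le T+(1+o(1))K\lg\log\min\{K,T\}. \tag{8}$$

It remains to choose between the two policies.

- If $D\le T$, then $T\ge K/\log K$, so $\lg\log\omega_T\sim\lg\log\omega$. Use (7).
- If $D>T$ and $1/\rho\ge\min\{K,T\}$, use (8).
- If $D>T$ and $1/\rho<\min\{K,T\}$, then $\omega_T=\omega$ and $D<K$ is of lower order. Use (7). ∎

## B Proofs related to Section 4

### B.1 Proof of Theorem 3

We use three facts from Lovász and Vempala (2007, Section 5). Marginals of the uniform law on a convex body are log-concave. A log-concave real random variable is at least its mean with probability at least $1/e$. If its standard deviation is $\sigma$, its density is at most $1/\sigma$.

Fix a policy and let $n=K-1$. Draw $\theta$ uniformly from $C_0=\{\theta>0:\sum_i\theta_i=1-\rho\}$. We may assume that the expected total loss is finite.

The adversary works in phases. At the start of each phase, given the history and the sets chosen so far, $\theta$ will be uniform on a convex set $C$. A phase partitions $C$ into convex pieces and replaces $C$ by the piece containing $\theta$.

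Put $I=\log(\operatorname{vol}C_0/\operatorname{vol}C)$, with volumes measured in the first $n$ coordinates. The expected increase of $I$ under a given partition is the entropy of that partition.

**Stopping rule.** Let $c_i$ and $\sigma_i$ be the mean and standard deviation of $\theta_i$ on $C$. The adversary stops when $\sum_i\sigma_i\le30\rho$. At that point, by Markov's inequality, half of $C$ lies within $\ell_1$-distance $60\rho$ of $c$. So $\operatorname{vol}C\le2(120\rho)^n/n!$. Since $\operatorname{vol}C_0=(1-\rho)^n/n!$,
$$I\ge(1-o(1))K\Lambda\quad\text{at stopping}. \tag{9}$$

Before stopping, define $q_i$ by $\mathbb P(\theta_i>q_i)=1/4$ under the uniform law on $C$. Since $1/e-1/10>1/4$, we have $q_i\ge c_i+\sigma_i/10$. Hence
$$\sum_iq_i>1+2\rho. \tag{10}$$

**Reactive environments.** Each phase is one round. By (10), some arm has $a_i<q_i$. The adversary strikes the first such arm, meaning that it sets $X_{t,i}=1$ for that arm only. It partitions $C$ according to whether $\theta_i>a_i$.

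The phase has expected loss at least $1/4$ and raises $I$ by at most $\log2$ in expectation. The expected number of phases is therefore finite, and (9) gives the bound on $V_R$.

**Adaptive environments.** Fix $\eta\in(0,1/3)$. Put $v=1+\lfloor(\log\omega)/\eta\rfloor$ and $G=\lceil v/\eta\rceil$. We describe phase number $p\ge1$, conditioning throughout on the past.

*Step 1: some arm is often below its quartile.* Every random feasible allocation $a$ satisfies
$$f:=\max_i\mathbb P(a_i<q_i)\ge1/\omega. \tag{11}$$
Indeed, by (10) some arm always has $a_i<q_i$, so $f\ge1/K$. Also $1\ge\sum_iq_i\,\mathbb P(a_i\ge q_i)\ge(1-f)(1+2\rho)$, which gives $f\ge\rho$ for $\rho\le1/2$.

*Step 2: wait for recurrent behavior.* Let $\tilde a_1,\tilde a_2,\dots$ be the allocations the policy would draw if it saw no further loss. This sequence is independent of $\theta$. The actual allocations follow it up to and including the round of the next loss. Put
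$$F_{r,i}(x)=\mathbb P(\tilde a_{r,i}<x\mid\tilde a_1,\dots,\tilde a_{r-1}).$$
For each $i$, choose points $q_i=q_{i,0}<\dots<q_{i,G}$ that divide the top quarter of the law of $\theta_i$ into $G$ cells of mass $1/(4G)$.

The *type* of round $r$ consists of the first arm $i$ with $F_{r,i}(q_i)\ge1/\omega$, which exists by (11), together with the integers
$$k_g=\big\lfloor\eta^{-1}\log\big(1/F_{r,i}(q_{i,g})\big)\big\rfloor,\qquad0\le g\le G .$$
These integers are nonincreasing in $g$ and lie in $\{0,\dots,v-1\}$. The adversary knows the type of a round before that round is played.

There are finitely many types, so some type recurs infinitely often. By Lévy's zero–one law, there is almost surely a first time at which some type has conditional probability at least $1-\eta2^{-p}$ of recurring infinitely often. The adversary sets $X_t=0$ until then, and selects such a type $(i,k_0,\dots,k_G)$.

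*Step 3: strike.* Each maximal run $k_g=\dots=k_{g'}$ defines a possibly empty *bucket* $(q_{i,g},q_{i,g'}]$. There are at most $v$ buckets. They cover all but at most $v-1$ of the $G$ cells, so their total mass is at least $(1-\eta)/4$.

If $\theta_i$ is in no bucket, the phase ends at once. If $\theta_i$ is in the bucket $(\alpha,\beta]$, the adversary strikes arm $i$ in each later round of the selected type, and sets $X_t=0$ in the other rounds. The phase ends at the first strike with $a_i<\beta$. Earlier strikes cause no loss.

At every strike, $F_{r,i}(\alpha)\ge e^{-\eta}F_{r,i}(\beta)$, and $a_i<\alpha$ implies a loss. Summing over strikes shows that, given any $\theta$ with $\theta_i$ in a bucket, the phase ends without a loss with probability at most $\eta$.

Each strike ends the phase with conditional probability at least $1/\omega$. So the phase ends almost surely if the selected type recurs infinitely often. It therefore fails to end with probability at most $\eta2^{-p}$. Consequently,
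$$\mathbb E[\text{losses in the phase}]\ge\frac{(1-\eta)(1-2\eta)}4\ge\frac{1-3\eta}{4}. \tag{12}$$

*Step 4: the information released.* Condition on the whole sequence $\tilde a$. Partition $C$ by the value of $\theta_i$ into the following pieces:

- the piece $\theta_i\le q_i$;
- the cells lying outside the buckets;
- the buckets, each cut at the allocation that would end the phase for that bucket, if this allocation exists and lies inside it.

The pieces are convex, and the course of the phase is the same for all $\theta$ in one piece. Given $\tilde a$ and the piece, $\theta$ is uniform on that piece. By the tower property, the same holds given only the actual history and the piece. This preserves the invariant.

The first piece has mass $3/4$, and there are at most $3v$ others. Counting no increase for a phase that never ends,
$$\mathbb E[\text{increase of }I]\le\log2+\tfrac14\log(3v)=\tfrac14\log(48v). \tag{13}$$

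*Step 5: conclusion.* Let $N$ be the number of phases started. By (12), $\mathbb E[\mathcal R_\infty]\ge\frac{1-3\eta}4\,\mathbb EN$, so $N$ is almost surely finite. The probability that some phase never ends is at most $\sum_p\eta2^{-p}=\eta$. The stopping rule is therefore reached with probability at least $1-\eta$.

By (9) and (13), $\frac14\log(48v)\,\mathbb EN\ge(1-\eta)(1-o(1))K\Lambda$. Hence
$$\mathbb E[\mathcal R_\infty]\ge(1-3\eta)(1-\eta)(1-o(1))\frac{K\Lambda}{\log(48v)}.$$
For fixed $\eta$ we have $\log(48v)\sim\log\log\omega$. The worst case over $\theta$ is at least this average, and letting $\eta\downarrow0$ completes the proof. ∎

### B.2 Proof of Theorem 4

The proofs of Lemmas 1 and 2 are pathwise. They apply unchanged, since $m(2n)\ge2m(n)$ still holds.

To establish Lemma 3 for CSB-SRA, let $\pi_k$ be the probability of requesting $b_k$. Then $\pi_0\ge1/(2B^{n_j})$, so $1/m_j\le\pi_{k^*}/B$. Consider a team round, and condition on the past and on $X_{t,i}=1$. The request and the donor are drawn independently of $X_t$. The sweep therefore ends in this round with probability at least $\pi_{k^*}$, and it ends as a faulty sweep with probability at most
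$$\frac1{m_j}+\sum_{k<k^*}\pi_k\le\Big(\frac1B+\frac1{B-1}\Big)\pi_{k^*}\le\frac3B\,\pi_{k^*}.$$
If $X_{t,i}=0$, the sweep does not end. Summing over rounds shows that each sweep is faulty with conditional probability at most $3/B$. So Lemma 3 holds. Lemma 4 holds as well, because its proof uses the environment only through Lemma 3.

It remains to count levels. Put $x_j=\lg(1/\delta_j)$. Every level counted by $J_i$ has $x_j<\bar y_i+3$, and $x_{j+1}-x_j=\lg n_j\ge1$. The maximality of $n_j$ gives
$$\min\{x_j,\lg M\}<2+(2n_j+1)\lg B\le4n_j\lg B .$$

Let $x^*=\Lambda/(\log\Lambda)^2$. At most $x^*+1$ levels have $x_j\le x^*$. At each later level, $x_j$ grows by at least
$$\lambda=\lg\min\{x^*,\lg M\}-\lg(4\lg B)=(1+o(1))\lg\log\omega .$$
Thus $J_i\le x^*+2+(\bar y_i+3)/\lambda$. By (6),
$$\sum_iJ_i\le(1+o(1))\frac{K\Lambda}{\log\log\omega}.$$
The other terms in Lemma 4 are again of lower order. ∎
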